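# When Is the Closed-Form Robust-COMET Estimate Positive Definite? A Classification of Linear Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a linear covariance structure, the Covariance Matching Estimation Technique (COMET) and its robust version RCOMET have a closed form, which does not enforce positive definiteness. We determine, for real and complex data in every dimension, all linear structures for which this closed form maps every positive-definite matrix to a positive-definite matrix. Up to a change of coordinates, they form five families in the complex case and three in the real case. Persymmetric and two-block diagonal matrices are among them. Toeplitz and diagonal matrices of size at least three are not. For every structure outside the list, and for i.i.d. elliptical samples of any size exceeding the dimension, the RCOMET criterion has no positive-definite minimizer with positive probability. For Hermitian Toeplitz matrices of size at least three, the trace-normalized closed-form estimate has no mean at any such sample size, although it is asymptotically efficient.

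**Index Terms**—Covariance matching, structured covariance matrix, positive definiteness, Tyler's M-estimator, Jordan algebra.

## I. INTRODUCTION

Adaptive processing usually inverts or factorizes a covariance estimate, so it needs that estimate to be positive definite. A standard way to impose a linear structure is to fit it to an unstructured estimate by least squares, with weights built from the inverse of that estimate. This is the generalized least squares method of Browne [1], known in array processing as COMET [2] and worked out for Toeplitz matrices in [3]. Mériaux, Ren, El Korso, Breloy and Forster [4] applied the criterion to Tyler's estimate [5]. They showed that the resulting RCOMET estimator is asymptotically efficient for normalized elliptical data. Further asymptotic theory for robust structured estimators is given in [6], [7].

In [4], RCOMET is defined by minimizing over a set of positive-definite matrices, but for Toeplitz matrices it is computed by minimizing over the whole linear span. We ask for which structures these two problems always have the same solution.

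It is well known that least squares fits can be indefinite [8], and that suitable divergences avoid this [9]. The closest classification concerns *unweighted* least squares. The orthogonal projection onto a subspace containing the identity preserves semidefiniteness exactly when the subspace is a Jordan algebra, that is, closed under squaring [10], [11]. COMET is nonlinear in the data, and this condition turns out to be neither necessary nor sufficient for it. To our knowledge, no classification for COMET has been given.

Our main contribution is a complete one. The proof borrows three ideas: the link between Jordan algebras and linear spaces of inverses [12], [13], the positive projection argument of [10], and the expansion at a matrix of maximal rank used by Flanders [14].

Section II sets up the problem and Section III gives the classification. Section IV applies it to common structures, with emphasis on Toeplitz matrices. Section V concludes, and the proofs are in the appendices.

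Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\mathcal H_m$ for the real vector space of $m\times m$ Hermitian matrices over $\mathbb F$, with inner product $\operatorname{Tr}(AB)$. The symbols $A^H$ and $\bar A$ denote the conjugate transpose and the conjugate. A *plane* is a two-dimensional subspace of $\mathbb F^m$.

## II. PROBLEM SETUP

A *structure* is a real subspace $\mathcal L\subset\mathcal H_m$ containing a positive-definite matrix. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. The elements of $\mathcal M=\mathcal L^\perp$ are called *constraints*. Every nonzero constraint is indefinite.

For $S\succ0$, the closed-form COMET estimate is

$$\Phi(S)=\arg\min_{X\in\mathcal L}\operatorname{Tr}\big((S-X)S^{-1}(S-X)S^{-1}\big).\tag{1}$$

The map $\Phi$ is smooth and homogeneous of degree one. By the normal equations, $X=\Phi(S)$ if and only if

$$X\in\mathcal L\quad\text{and}\quad X=S-SYS\ \text{ for some }Y\in\mathcal M.\tag{2}$$

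**Definition.** The structure $\mathcal L$ is *positive* if $\Phi(S)\succ0$ for all $S\succ0$.

A *change of coordinates* by an invertible $G$ acts on these matrices, and on vectors $w$, by

$$X\mapsto GXG^H,\quad S\mapsto GSG^H,\quad Y\mapsto G^{-H}YG^{-1},\quad w\mapsto G^{-H}w.$$

It preserves (2), and hence positivity. When $S=I$ we have $\Phi(S)=\Pi(I)$, whose trace is $\|\Pi(I)\|_F^2>0$. Thus $\Phi(S)$ always has a positive eigenvalue.

For the statistical results, let $y_1,\dots,y_N$ be i.i.d. centered elliptical vectors normalized to unit length, with shape matrix $R_{\rm e}\succ0$ and $N>m$. Their common law $\mathcal U(R_{\rm e})$ has a positive density on the sphere, jointly continuous in the point and in $R_{\rm e}$. Tyler's estimate $\widehat R_{\rm T}$ exists almost surely, and it is unique and equivariant up to scale [5], [15]. The closed-form RCOMET estimate of [4] is

$$R(\widehat\mu)=\Phi(\widehat R_{\rm T})/\widehat\alpha,\qquad\widehat\alpha=\operatorname{Tr}\Phi(\widehat R_{\rm T})/m.\tag{3}$$

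It is positive definite exactly when $\Phi(\widehat R_{\rm T})$ is.

## III. CLASSIFICATION OF THE POSITIVE STRUCTURES

### A. Marginals and invertible constraints

Let the columns of $B$ be a basis of a subspace $V\subset\mathbb F^m$. The *marginal* of $\mathcal L$ on $V$ is the structure $\mathcal L_V=B^H\mathcal LB$, and its COMET map is denoted by $\Phi_V$. Through $A\mapsto BAB^H$, we identify its constraints with

$$\mathcal M_V=\{Y\in\mathcal M:\operatorname{range}Y\subset V\}.$$

**Lemma 1.**

1. If $\mathcal L$ is not positive, then $\Phi(S)$ is indefinite for some $S\succ0$.
2. If $V$ is spanned by the first $n$ basis vectors and $S_1\succ0$ is $n\times n$, then the leading block of $\Phi(\operatorname{diag}(S_1,\varepsilon^{-2}I))$ tends to $\Phi_V(S_1)$ as $\varepsilon\to0$.
3. Every marginal of a positive structure is positive. Conversely, if $\mathcal M=\mathcal M_V$ and $\mathcal L_V$ is positive, then $\mathcal L$ is positive.

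**Lemma 2.** Let $\mathcal L$ be positive, and let $X\in\mathcal L$ be positive semidefinite with kernel $\mathbb Fw$. Then $w^HY^{-1}w=0$ for every invertible constraint $Y$.

*Proof of both lemmas:* See Appendix A. ∎

A *symmetry* is a linear or conjugate-linear isometry $\sigma$ of $\mathbb F^m$ with $\sigma^2=\pm I$. If $\mathbb F=\mathbb C$ and $\sigma$ is linear, we rescale it so that $\sigma^2=I$. Its *commutant* is $\{X\in\mathcal H_m:\sigma X\sigma^{-1}=X\}$. The central step of the classification is the following.

**Proposition 1.** A positive structure with an invertible constraint either has dimension one or is, in suitable coordinates, the commutant of a symmetry.

*Proof:* See Appendix B. ∎

### B. Main results

**Theorem 1.** A structure is positive if and only if, after a change of coordinates, it is the set of all $X\in\mathcal H_m$ whose leading $n\times n$ block $X_0$ satisfies one of the following conditions, for some fixed $1\le n\le m$.

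- **(a)** $X_0$ is a multiple of the identity.
- **(b)** $X_0$ is block diagonal, with two blocks of prescribed sizes.
- **(c)** $n$ is even and $J\bar X_0J^T=X_0$, where $J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$.
- **(d)** $\mathbb F=\mathbb C$ and $X_0$ is real.
- **(e)** $\mathbb F=\mathbb C$ and, for a prescribed $1\le p\le n$, the entry $X_{1j}$ is real for $j\le p$ and zero for $p<j\le n$.

*Proof:* See Appendix C. ∎

The unstructured model is (a) with $n=1$. Condition (c) describes quaternionic Hermitian matrices when $\mathbb F=\mathbb C$, and real representations of complex Hermitian matrices when $\mathbb F=\mathbb R$.

For all other structures, failure occurs even when the model is correct.

**Theorem 2.** Suppose that $\mathcal L$ is not in the list of Theorem 1. For every $R_{\rm e}\succ0$ and every $N>m$, the matrix $\Phi(\widehat R_{\rm T})$ is indefinite with positive probability. On that event, the RCOMET criterion has no minimizer among the positive-definite matrices of $\mathcal L$, and its minimizer among the positive semidefinite ones is singular.

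*Proof:* See Appendix D. ∎

*Remark:* For fixed $R_{\rm e}\in\mathcal L$, this probability tends to zero as $N\to\infty$, because $\widehat R_{\rm T}$ is consistent. Theorem 2 therefore qualifies the finite-sample existence claim of [4] but leaves its limit theorems intact.

## IV. APPLICATION TO COMMON STRUCTURES

### A. Symmetries and zero patterns

Persymmetric matrices form the commutant of $z\mapsto E\bar z$, where $E$ is the exchange matrix. This structure is therefore positive in every dimension. So is the structure stating that two given groups of variables are uncorrelated.

In families (b)–(d), each constraint has the same spectrum as its negative in the coordinates of Theorem 1. In family (e), each nonzero constraint is indefinite of rank two. This gives a quick test: *in a positive structure, if a constraint has unequal numbers of positive and negative eigenvalues, then the marginal on its range has dimension one.*

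The constraint $\operatorname{diag}(1,-2,1,0,\dots,0)$ excludes Toeplitz and circulant matrices for $m\ge3$. The $3\times3$ constraint with zero diagonal and unit off-diagonal entries excludes block diagonal matrices with three or more free blocks.

In particular, diagonal $3\times3$ matrices form a Jordan algebra but not a positive structure. Tridiagonal $3\times3$ matrices form a positive structure but not a Jordan algebra.

### B. Toeplitz structure

Take

$$S=\begin{pmatrix}13&3&6\\3&1&3\\6&3&13\end{pmatrix},\qquad Y=\frac4{57}\operatorname{diag}(1,-2,1).$$

The leading minors of $S$ are $13$, $4$ and $7$, so $S\succ0$. The matrix $Y$ is a constraint and $S-SYS$ is Toeplitz. By (2),

$$\Phi(S)=S-SYS=-\frac1{57}\begin{pmatrix}7&33&210\\33&7&33\\210&33&7\end{pmatrix}.\tag{4}$$

Even the fitted power is negative. Since (3) divides by the fitted power, this has a statistical consequence.

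**Theorem 3.** Let $\mathcal L$ be the Hermitian Toeplitz structure with $m\ge3$. Let $\widehat\mu$ collect the real and imaginary parts of the off-diagonal entries in the first row of (3), with $\|\widehat\mu\|=\infty$ if $\widehat\alpha=0$. For every $R_{\rm e}\succ0$ and every $N>m$,

$$\mathbb P(\widehat\alpha<0)>0\qquad\text{and}\qquad\mathbb E\|\widehat\mu\|=\infty.$$

*Proof:* See Appendix D. ∎

The bias of the closed form is thus undefined, and its mean square error is infinite. Its efficiency holds in distribution but not in mean square. Imposing semidefiniteness makes the normalized estimate bounded without changing its limit law, but by Theorem 2 it sometimes produces a singular matrix.

## V. CONCLUSION

We have listed all real and complex linear structures for which closed-form covariance matching always returns a positive-definite matrix. They are given by sphericity of a subvector, by a single symmetry of a subvector, or by linear conditions on the correlations of one variable with the others. For these structures RCOMET needs no positivity check. For every other linear structure a check is needed at every sample size.

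## APPENDIX A
## PROOF OF LEMMAS 1 AND 2

**Lemma 1, part 1.** Since $\Phi(S)$ always has a positive eigenvalue, we only need to produce a negative one from a singular $X=\Phi(S)$. Take $S=I$ and $Xw=0$ with $w\ne0$. Put $K_t=I+tww^H$ and $X_t=\Phi(K_t^{-1})$. By (2), $\Pi(K_t-K_tX_tK_t)=0$. Differentiating at $t=0$ gives $\dot X_0=\Pi(ww^H)$. Hence $w^H\dot X_0w=\|\Pi(ww^H)\|_F^2>0$, and $w^HX_tw<0$ for small $t<0$.

**Part 2.** We may take $S_1=I$. Let $D_\varepsilon=\operatorname{diag}(I,\varepsilon I)$. The block in question is the leading block of the projection of $I$ onto $D_\varepsilon\mathcal LD_\varepsilon$. Choose a basis of $\mathcal L$ in three groups, adapted to the chain of subspaces

$$\mathcal L\supset\{X\in\mathcal L:X_{11}=0\}\supset\{X\in\mathcal L:X_{11}=0,\ X_{12}=0\},$$

where the subscripts denote blocks. Apply $X\mapsto D_\varepsilon XD_\varepsilon$, and multiply the three groups by $1$, $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

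The limits are linearly independent. They are supported on the leading, off-diagonal and trailing blocks respectively, and the first group spans $\mathcal L_V$. So the projections of $I$ converge, and the leading block of their limit is $\Phi_V(I)$.

**Part 3.** If $\mathcal L$ is positive, part 2 gives $\Phi_V(S_1)\succeq0$ for all $S_1\succ0$. By part 1, $\mathcal L_V$ is positive.

For the converse, we have $Y=\operatorname{diag}(Y_1,0)$ in (2). Then $X_{11}=S_{11}-S_{11}Y_1S_{11}=\Phi_V(S_{11})\succ0$, so the eigenvalues of $Y_1S_{11}$ are less than one. The matrix $YS$ has the same nonzero eigenvalues, so $X\succ0$.

**Lemma 2.** Suppose that $w^HY^{-1}w\ne0$. Changing the sign of $Y$ if needed, we take this number to be positive. The vector $Y^{-1}w$ lies outside $\operatorname{range}X=w^\perp$ and is $Y$-orthogonal to it. Hence there are coordinates in which

$$X=\operatorname{diag}(0,1,\dots,1),\qquad Y=\operatorname{diag}(y_1,\dots,y_m),\quad y_1>0.$$

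Rescale $Y$ so that all $|y_j|\le1/4$. Let $S$ be diagonal, with $s_1=1/y_1$ and $s_j=2/(1+\sqrt{1-4y_j})$ for $j\ge2$. Then $S\succ0$ and $S-SYS=X$. So $\Phi(S)$ is singular, a contradiction.

## APPENDIX B
## PROOF OF PROPOSITION 1

### A. Scalar subspaces

Call $V$ *scalar* if $\dim\mathcal L_V=1$. Call nonzero vectors $w,z$ *twins* if $ww^H-c\,zz^H\in\mathcal M$ for some $c>0$. This is an equivalence relation, and it can be tested in any marginal containing both vectors. A subspace is scalar exactly when all its nonzero vectors are twins.

**Lemma 3.** Let $\mathcal L$ be positive and let $P$ be a scalar plane.

1. If $V\supset P$ has dimension three and $\mathcal M_V\ne\mathcal M_P$, then $V$ is scalar.
2. The twin class of the nonzero vectors of $P$, together with $0$, is a subspace.

*Proof:* For part 1, Lemma 1 lets us assume $V=\mathbb F^3$. Choose coordinates in which $\mathcal M_P$ consists of the traceless leading $2\times2$ blocks. There is a constraint $\begin{pmatrix}A&b\\b^H&c\end{pmatrix}$ with $(b,c)\ne0$. After adding $tA_0\in\mathcal M_P$, its determinant is

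$$c\det(A+tA_0)-b^H\operatorname{adj}(A+tA_0)\,b.$$

If $c\ne0$, the coefficient of $t^2$ is $c\det A_0$. If $c=0$, the coefficient of $t$ is $b^HA_0b$. In either case this coefficient is nonzero for a suitable $A_0$, so there is an invertible constraint $Y$.

Suppose that $\dim\mathcal L\ge2$, and change coordinates so that $I\in\mathcal L$. An element of $\mathcal L$ that is not a multiple of $I$ has a simple largest or smallest eigenvalue. So $\mathcal L$ contains some $X\succeq0$ of rank two, say with kernel $\mathbb Fe_3$. By Lemma 2, the leading $2\times2$ block of $Y$ is singular, hence semidefinite. Since $\operatorname{Tr}(XY)=0$, that block is zero. This contradicts the invertibility of $Y$.

For part 2, let $P^*\supset P$ be a maximal scalar subspace, and suppose that its vectors have a twin $z\notin P^*$. By part 1, $P'+\mathbb Fz$ is scalar for every plane $P'\subset P^*$. These spaces cover $P^*+\mathbb Fz$, which is therefore scalar. This contradicts maximality. ∎

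### B. Commutants

In a suitable orthonormal basis, a symmetry other than $\pm I$ is $\operatorname{diag}(I,-I)$, or $z\mapsto J\bar z$, or (for $\mathbb F=\mathbb C$) $z\mapsto\bar z$. The commutants are families (b), (c) and (d) with $n=m$, and we use these letters for the three types.

For a commutant, the constraints form the $(-1)$-eigenspace of $\theta(X)=\sigma X\sigma^{-1}$. Also $\theta(ww^H)=(\sigma w)(\sigma w)^H$. This gives three facts for $w\neq0$.

**(F1)** We have $ww^H\in\mathcal L$ if and only if $\sigma w\in\mathbb Fw$. In type (b), this means that $w$ lies in one of the two eigenspaces. In type (d), it means that $w$ is a multiple of a real vector. In type (c), it never happens.

**(F2)** The twins of $w$ lie in $\operatorname{span}(w,\sigma w)$, because a twin $z$ satisfies

$$ww^H+(\sigma w)(\sigma w)^H=c\big(zz^H+(\sigma z)(\sigma z)^H\big).$$

In type (c), every nonzero $z$ in that span satisfies such an identity, so the span is a scalar plane. In types (b) and (d) there is no scalar plane. Indeed, it would equal $\operatorname{span}(w,\sigma w)$ for each of its nonzero vectors $w$, yet it would contain an eigenvector of $\sigma$ since $\sigma^2=I$.

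**(F3)** If there is an invertible constraint $Y$, then $w$ lies in the range of a constraint of rank two. Take $ww^H-(\sigma w)(\sigma w)^H$ if $\sigma w\notin\mathbb Fw$, and $Yww^H+ww^HY$ otherwise.

### C. The induction

We argue by induction on $m$; the case $m=1$ is vacuous. Assume that $\dim\mathcal L\ge2$ and $I\in\mathcal L$. Write $Q_W$ for the orthogonal projector onto a subspace $W$, and set

$$\mathcal N=\{Q\in\mathcal H_m:\operatorname{Tr}(QY^{-1})=0\text{ for all invertible }Y\in\mathcal M\}.$$

**Step 1: $Q_P\in\mathcal N$ for every scalar plane $P$.**

Suppose that $\operatorname{Tr}(Q_PY^{-1})\ne0$. Choose an orthonormal basis $p_1,p_2$ of $P$ with $p_1^HY^{-1}p_2=0$, and put $a_j=p_j^HY^{-1}p_j$. The matrix $D=p_1p_1^H-p_2p_2^H$ is a constraint, and

$$\det(Y+tD)=(1+ta_1)(1-ta_2)\det Y.$$

Since $a_1+a_2\ne0$, there is a simple real root $t_0$. Thus $\operatorname{Tr}(\operatorname{adj}(Y+t_0D)D)\ne0$. It follows that $V=\operatorname{range}(Y+t_0D)$ is a hyperplane not containing $P$. Write $P\cap V=\mathbb Fw$.

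If $V$ were scalar, Lemma 3(2) would make $\mathbb F^m$ scalar. So, by Lemma 1 and induction, $\mathcal L_V$ is the commutant of a symmetry $\sigma$ in suitable coordinates on $V$. By (F3), some constraint of rank two has a range $R$ with $w\in R\subset V$. By Lemma 3(1), the three-dimensional space $P+R$ is scalar. By (F2), $\sigma$ has type (c), and all twins of $w$ in $V$ lie in $R=\operatorname{span}(w,\sigma w)$.

Choose $x\in V\setminus R$ and let $R'=\operatorname{span}(x,\sigma x)$. This scalar plane meets $P+R$ only in $0$, since $x$ is not a twin of $w$. In particular $m\ge5$.

The marginal on $P\oplus R'$ is not scalar. It has an invertible constraint, namely the sum of one from $\mathcal M_P$ and one from $\mathcal M_{R'}$. By induction it is the commutant of a symmetry $\sigma'$. By (F2), $\sigma'$ has type (c), with $\sigma'w\in P\setminus\mathbb Fw$ and $\sigma'x\in R'$.

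The three vectors

$$w+x,\qquad\sigma w+\sigma x,\qquad\sigma'w+\sigma'x$$

are twins, and the first two span a scalar plane. By Lemma 3(2), all their nonzero linear combinations are twins of $w+x$. Now $w,\sigma w,\sigma'w$ form a basis of $P+R$, while $x,\sigma x,\sigma'x$ are dependent. So one of these combinations is a nonzero vector of $P+R$. Hence $w+x\in V\setminus R$ is a twin of $w$, a contradiction.

**Step 2: a positive projection onto $\mathcal N$.**

The concave function $\lambda_{\min}$ on $\mathcal L$ is differentiable on a dense set. Let $X$ be a point of that set, and let $W$ be its lowest eigenspace. For each unit vector $w\in W$, the functional $X'\mapsto w^HX'w$ on $\mathcal L$ is a supergradient at $X$. These functionals must coincide, so $W$ is scalar.

We have $Q_W\in\mathcal N$. If $\dim W=1$, this is Lemma 2 applied to $X-\lambda_{\min}(X)I$. Otherwise, sum Step 1 over the coordinate planes of an orthonormal basis of $W$.

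Let $\mathcal D=\{Q\succeq0:\operatorname{Tr}Q=1\}$. By density and continuity,

$$\min_{Q\in\mathcal D}\operatorname{Tr}(QX)=\lambda_{\min}(X)=\min_{Q\in\mathcal D\cap\mathcal N}\operatorname{Tr}(QX)\qquad(X\in\mathcal L).\tag{5}$$

So the compact convex sets $\Pi(\mathcal D)$ and $\Pi(\mathcal D\cap\mathcal N)$ are equal. In other words, every positive semidefinite matrix is the sum of a positive semidefinite element of $\mathcal N$ and a constraint. In particular, $\mathcal N+\mathcal M=\mathcal H_m$.

Fix an invertible constraint $Y$. For $Q\in\mathcal N$ and $Z\in\mathcal M$, differentiating $\operatorname{Tr}(Q(Y+tZ)^{-1})=0$ gives $\operatorname{Tr}(Y^{-1}QY^{-1}Z)=0$. Thus $\mathcal N\subset Y\mathcal LY$. Counting dimensions,

$$\mathcal N=Y\mathcal LY\ni Y^2,\qquad\mathcal H_m=\mathcal N\oplus\mathcal M.$$

The projection $\mathcal E$ onto $\mathcal N$ along $\mathcal M$ therefore preserves positive semidefiniteness.

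**Step 3: $\mathcal N=\mathcal L$.**

The first part of this step follows [10]. The adjoint $\mathcal E^*$ is a projection onto $\mathcal L$. It preserves positive semidefiniteness and fixes $I$. Such a map satisfies Kadison's inequality $\mathcal E^*(X^2)\succeq\mathcal E^*(X)^2$ [16]. Over either field, this follows from the spectral decomposition $X=\sum_j\lambda_jQ_j$ by taking a Schur complement in

$$\sum_j\begin{pmatrix}\lambda_j^2&\lambda_j\\\lambda_j&1\end{pmatrix}\otimes\mathcal E^*(Q_j)\succeq0.$$

For $X\in\mathcal L$, we obtain $\Delta=\mathcal E^*(X^2)-X^2\succeq0$. Since $\mathcal E(Y^2)=Y^2$, we have $\operatorname{Tr}(Y^2\Delta)=0$, and so $\Delta=0$.

Thus $\mathcal L$ is closed under squaring, and hence under the product $A\circ B=AB+BA$. It therefore contains the spectral projectors of its elements. In particular, the projectors $Q_W$ of Step 2 lie in $\mathcal L$, and (5) remains true with $\mathcal N\cap\mathcal L$ in place of $\mathcal N$. Any $X\in\mathcal L$ orthogonal to $\mathcal N\cap\mathcal L$ then has $\lambda_{\min}(\pm X)=0$, so it is zero. Hence $\mathcal L\subset\mathcal N$, and equality follows from the dimensions.

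**Step 4: the symmetry.**

We now have $Y^2\in\mathcal L$ for all invertible constraints, and by density for all constraints. Therefore

$$\mathcal L\circ\mathcal L\subset\mathcal L,\qquad\mathcal M\circ\mathcal M\subset\mathcal L,\qquad\mathcal L\circ\mathcal M\subset\mathcal M.$$

The last inclusion follows from the first and the identity $\operatorname{Tr}((X\circ Y)X')=\operatorname{Tr}(Y(X\circ X'))$.

Let $\theta$ be $+1$ on $\mathcal L$ and $-1$ on $\mathcal M$. It preserves the product $\circ$ and the inner product. So it permutes the rank-one projectors and preserves their pairwise inner products. Wigner's theorem states that such a map is $X\mapsto\sigma X\sigma^{-1}$ for a linear or conjugate-linear isometry $\sigma$ (see [17]).

Since $\theta^2$ is the identity, $\sigma^2$ is a scalar of modulus one. In the complex-linear case we rescale $\sigma$ so that $\sigma^2=I$. In the other cases the scalar is real, because it commutes with $\sigma$. So $\sigma$ is a symmetry with commutant $\mathcal L$.

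## APPENDIX C
## PROOF OF THEOREM 1

### A. Sufficiency

By Lemma 1(3), we may take $n=m$. In family (a), $\Phi(S)=(\operatorname{Tr}S^{-1}/\operatorname{Tr}S^{-2})I\succ0$.

In families (b)–(d), put $K=S^{-1}$ and $K'=\theta(K)\succ0$. By (2), $X=\Phi(S)$ satisfies

$$KXK+K'XK'=K+K'.$$

The left side is a positive-definite operator applied to $X$, so the solution in $\mathcal H_m$ is unique. Write $K=G^HG$ and $K'=G^HDG$ with $D\succ0$ diagonal. Substitution shows that the solution is

$$X=G^{-1}(I+D)(I+D^2)^{-1}G^{-H}\succ0.$$

In family (e), all constraints have rank at most two. Change coordinates so that $S=I$, and write $\Phi(S)=I-Y$. If $Y\ne0$, its nonzero eigenvalues are $y_1>0>y_2$. The relation $\operatorname{Tr}((I-Y)Y)=0$ gives $y_1(1-y_1)=-y_2(1-y_2)>0$. So $y_1<1$ and $\Phi(S)\succ0$.

### B. Necessity

Let $\mathcal L$ be positive with $\mathcal M\ne0$, and let $r$ be the largest rank of a constraint. A *maximal range* is the range of a constraint of rank $r$. Proposition 1 applies to the marginal on every maximal range $V$. If $\mathcal M=\mathcal M_V$ for some such $V$, we obtain one of (a)–(d). Assume from now on that this is not the case.

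Fix a maximal range $V$. Choose coordinates in which $V$ is spanned by the first $r$ basis vectors and $\mathcal L_V$ is in normal form. Write a constraint as $Z=\begin{pmatrix}A&B\\B^H&C\end{pmatrix}$. If $Y\in\mathcal M_V$ has rank $r$, then so does $Y+tZ$ for small $t$. Its Schur complement $tC-t^2B^H(Y+tA)^{-1}B$ therefore vanishes, and

$$C=0,\qquad B^HY^{-1}B=0,\qquad B^HY^{-1}AY^{-1}B=0.$$

Thus $B\ne0$ exactly when $Z\notin\mathcal M_V$. Such constraints span $\mathcal M$.

The space $V$ is not scalar, because a nonzero column of $B$ is an eigenvector of some invertible traceless $Y$. So $\mathcal L_V$ is a commutant, and $\mathcal M_V$ is closed under inversion. By density,

$$b^HYb=0,\qquad(Yb)^HA(Yb)=0\qquad(b\in\operatorname{range}B,\ Y\in\mathcal M_V).\tag{6}$$

The first equation says that $bb^H\in\mathcal L_V$. By (F1), every maximal range has type (b) or (d).

We use two pieces of notation. For subspaces $V_1,V_2$, let $V_1*V_2$ be the real span of the matrices $az^H+za^H$ with $a\in V_1$ and $z\in V_2$. For $\mathbb F=\mathbb C$, put $x\wedge z=i(xz^H-zx^H)$, and let $\Lambda(T)$ be the real span of the $x\wedge z$ with $x,z$ in a real subspace $T$.

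**Case 1: $\mathcal M\subset\mathbb Fe*\mathbb F^m$ for some vector $e$.**

If $\mathbb F=\mathbb R$, then $\mathcal M=\mathbb Re*T$ for a subspace $T$ not containing $e$. This is (b).

If $\mathbb F=\mathbb C$, then $\mathcal M=e\wedge T$ with $T=\{z:e\wedge z\in\mathcal M\}$. This real subspace contains $e$ but not $ie$. Choose a real basis $e_1=e,e_2,\dots,e_p$ of a complement of $T\cap iT$ in $T$, and a complex basis $e_{p+1},\dots,e_n$ of $T\cap iT$. These $n$ vectors are independent over $\mathbb C$. Taking them as the first basis vectors gives (e).

We exclude Case 1 from now on.

**Case 2: some maximal range $V$ has type (b).**

Let $V_\pm$ be the two eigenspaces, so that $\mathcal M_V=V_+*V_-$. Both have dimension $s=r/2$, since $\mathcal M_V$ has an element of rank $r$.

By (F1), the range of each block $B$ lies in $V_+$ or in $V_-$. A real vector space is not a union of two proper subspaces, so we may assume that it lies in $V_+$ for every $Z$. For nonzero $b\in V_+$, the vectors $Yb$ in (6) fill $V_-$. Hence every constraint vanishes, as a Hermitian form, on $V_+^\perp$. Equivalently, $\mathcal M\subset V_+*\mathbb F^m$. Since Case 1 is excluded, $s\ge2$.

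Let $Z$ be any constraint of rank $r$. Relative to $V_+\oplus V_+^\perp$, it has the form $\begin{pmatrix}A'&D\\D^H&0\end{pmatrix}$, where $D$ must have rank $s$. So its range $V'$ contains $V_+$, and $\mathcal M_{V'}\subset V_+*V'$. This inclusion does not depend on coordinates.

In normal coordinates on $V'$, it follows that $uu^H\in\mathcal L_{V'}$ for all $u$ in the $s$-dimensional orthogonal complement of $V_+$. By (F1) and $s\ge2$, the space $V'$ has type (b), and this complement is an eigenspace $V'_-$. Therefore $\mathcal M_{V'}=V_+*V'_-$.

Consequently $Z\in V_+*T$, where $T=\{z:V_+*\mathbb Fz\subset\mathcal M\}$. Constraints of rank $r$ are dense in $\mathcal M$, so $\mathcal M=V_+*T$. Finally, $T\cap V_+=0$ because nonzero constraints are indefinite. This is (b).

**Case 3: every maximal range has type (d).**

Here $\mathcal M_V=\Lambda(\mathbb R^r)$. For any maximal range $V'$ we have $\mathcal M_{V'}=\Lambda(T')$, where $T'$ is the real span of a basis of $V'$. Moreover,

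$$0\ne x\in T',\quad z\in V',\quad x\wedge z\in\Lambda(T')\quad\Longrightarrow\quad z\in T'.\tag{7}$$

Indeed, in that basis $\Lambda(T')$ consists of the purely imaginary Hermitian matrices, and the real part of $x\wedge z$ is $x(\Im z)^T+(\Im z)x^T$.

Let $Z\notin\mathcal M_V$. By (F1), its block $B$ has range $\mathbb Cb$ for some real $b$. The vectors $Yb$ in (6) are the $ix$ with $x$ real and orthogonal to $b$. So $\Re A=ba^T+ab^T$ for some real $a$, and

$$Z\in b\wedge z+\mathcal M_V,\qquad0\ne b\in\mathbb R^r,\quad z\notin V.\tag{8}$$

We need one consequence of this form.

**(∗)** If $b_1\wedge z_1$ and $b_2\wedge z_2$ are constraints, with $b_1,b_2\in\mathbb R^r$ independent, then $z_1,z_2$ are dependent over $\mathbb R$ modulo $V$.

To see this, let $c_j$ be the component of $z_j$ in $V^\perp$. The sum of the two constraints has block $B=i(b_1c_1^H+b_2c_2^H)$. By (8), $x^TB=0$ for some nonzero $x$ in the real span of $b_1,b_2$. This gives the dependence.

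Set $T=\{z:x\wedge z\in\mathcal M\text{ for all }x\in\mathbb R^r\}$. We claim that every $z$ occurring in (8) belongs to $T$.

*Suppose that $r\ge4$.* Let $x\in\mathbb R^r$ be independent of $b$. Choose a real basis $b_1,\dots,b_r$ with $b_1=b$ and $b_3=x$. The constraint

$$b\wedge z+b_3\wedge b_4+\dots+b_{r-1}\wedge b_r$$

has rank $r$. Let $V'$ be its range, with $\mathcal M_{V'}=\Lambda(T')$. This space of constraints contains $b\wedge b_3$ and $b\wedge b_4$. Their ranges, and hence the intersection $\mathbb Cb$ of these ranges, are invariant under the conjugation fixing $T'$. Multiplying $T'$ by a unit scalar does not change $\Lambda(T')$, so we may assume $b\in T'$. Then (7) gives $x,z\in T'$, so $x\wedge z\in\mathcal M$.

*Suppose that $r=2$.* Since Case 1 is excluded, there is a constraint $b'\wedge z'$ as in (8) with $b'$ independent of $b$. By (∗), a real rescaling gives $d=z'-z\in V$. For real $t\ne0$, consider the constraint

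$$b\wedge z+t\,b'\wedge z'=(b+tb')\wedge z+t\,b'\wedge d.$$

By (8), its quadratic form vanishes on the line of $\mathbb R^2$ orthogonal to $b+tb'$. The first term on the right vanishes there too. So $\Re(b'\wedge d)$ vanishes on infinitely many lines and is zero. Thus $b'\wedge d\in\mathcal M_V$, and $b'\wedge z\in\mathcal M$. This proves the claim.

It follows that $\mathcal M$ is spanned by the $x\wedge z$ with $x\in\mathbb R^r$ and $z\in T$. By (7), $T\cap V=\mathbb R^r$. By (∗), $T=\mathbb R^r\oplus\mathbb Rz$ for a single $z\notin V$. Hence $\mathcal M=\Lambda(T)$, which is (d) with $n=r+1$.

## APPENDIX D
## PROOF OF THEOREMS 2 AND 3

Let $F$ be a measurable scale-invariant function from the positive-definite matrices to $[0,\infty]$. We first show that, for each compact set $\Gamma_0$ of invertible matrices, there is a finite $C$ such that

$$\int_{\Gamma_0}F(GG^H)\,dG\le C\,\mathbb E\,F(\widehat R_{\rm T}),\tag{9}$$

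where $dG$ is Lebesgue measure.

Choose a compact set $\mathcal K$ of positive-definite matrices with $\mathbb P(\widehat R_{\rm T}\in\mathcal K)>0$. Let $\Gamma=\{GS^{-1/2}:G\in\Gamma_0,\ S\in\mathcal K\}$. Up to scale, $G\widehat R_{\rm T}G^H$ is Tyler's estimate for a sample from $\mathcal U(GR_{\rm e}G^H)$. Uniformly over $G\in\Gamma$, the density of that sample is at most a constant $C_1$ times the original density. Hence

$$\mathbb E\int_\Gamma F(G\widehat R_{\rm T}G^H)\,dG\le C_1\operatorname{vol}(\Gamma)\,\mathbb E\,F(\widehat R_{\rm T}).$$

On the event $\widehat R_{\rm T}\in\mathcal K$, substitute $G'=G\widehat R_{\rm T}^{1/2}$. The Jacobian is bounded above and below, and the new domain contains $\Gamma_0$. This proves (9). Taking $F$ to be an indicator shows that $\widehat R_{\rm T}$ falls in every nonempty open cone of positive-definite matrices with positive probability.

**Theorem 2.** By Lemma 1(1), the matrices $S$ with $\Phi(S)$ indefinite form such a cone. A positive-definite minimizer of either constrained problem would be a local minimizer on $\mathcal L$. By strict convexity it would equal $\Phi(S)$, which is impossible on this cone.

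**Theorem 3.** The marginal of the Toeplitz structure on the first three coordinates is the $3\times3$ Toeplitz structure. By (4) and Lemma 1(2), there is $S_-\succ0$ such that the constant diagonal of $\Phi(S_-)$ is negative. This condition defines an open cone, so $\mathbb P(\widehat\alpha<0)>0$.

The smooth function $h(G)=\operatorname{Tr}\Phi(GG^H)$ is positive at $I$ and negative at $S_-^{1/2}$. The segment joining these two matrices consists of invertible matrices. Let $\Gamma_0$ be a thin compact tube of parallel segments around it. On each segment, $h$ is Lipschitz and has a zero, so the integral of $1/|h|$ diverges. Moreover, $\|\Phi(GG^H)\|_F$ is bounded away from zero on $\Gamma_0$, because $\Phi$ never vanishes.

Applying (9) to $F(S)=\|\Phi(S)\|_F/|\operatorname{Tr}\Phi(S)|$ gives $\mathbb E\|R(\widehat\mu)\|_F=\infty$. Since $\|R(\widehat\mu)\|_F\le\sqrt m+\sqrt{2m}\,\|\widehat\mu\|$, the theorem follows.
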